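# SPARSE CLASSES OF FUNCTIONS FAR FROM ALL VAPNIK-ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of sets satisfies Pollard's entropy condition only if it is a Vapnik-Červonenkis class. This paper shows that nothing of the kind holds for functions, even approximately. For each $w(\delta)$ tending to infinity as $\delta\to0$, a class of $[0,1]$-valued functions is constructed whose uniform $L^2$ packing numbers are $O(w(\delta)\delta^{-2})$. It cannot be approximated, to any uniform accuracy better than the trivial $1/2$, by a class built from Vapnik-Červonenkis classes with bounded multipliers, sums, minima, pointwise limits and convex hulls. No such class has packing numbers $o(\delta^{-2})$. The same construction shows that the entropy condition for the central limit theorem stays sharp when uniform perturbations of any fixed size below $1/2$ are allowed.

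*Mathematics subject classification*: primary 60 F 17; secondary 05 C 65, 68 Q 32.

*Keywords and phrases*: empirical process, uniform entropy, sparse class, Vapnik-Červonenkis class, uniform approximation, disambiguation.

## Introduction

In this paper I construct classes of functions that have very small entropy but are not close to anything obtainable from Vapnik-Červonenkis (VČ) classes of sets. The examples show that the hypothesis of the central limit theorem of Pollard (1982) cannot be reduced to VČ theory by uniform approximation. They also locate, to within an arbitrarily slowly growing factor, the size at which such a reduction first fails.

Let $\mathcal F$ be a countable, uniformly bounded class of functions. Write $D(\delta,\mathcal F)$ for the largest number of its members that can be more than $\delta$ apart in $L^2(Q)$, for some finitely supported probability measure $Q$. Pollard's theorem makes $\mathcal F$ a Donsker class for every sampling distribution if

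$$\sum_{j=1}^\infty 2^{-j}\bigl[\log D(2^{-j},\mathcal F)\bigr]^{1/2}<\infty. \tag{1}$$

He called such classes *sparse*. His Theorem 9 obtains sparse classes from VČ classes of sets, and his Theorem 10 obtains more by taking sums, minima, pointwise limits and scalar multiples. He also recorded a conjecture of Dudley that, for a constant envelope, the growth condition characterizes VČ classes.

For classes of sets this is true, because arbitrarily large shattered sets make $D(\delta,\mathcal F)$ infinite for small $\delta$. For classes of functions there are several inequivalent VČ properties (Dudley 1987), and a reasonable converse must allow for approximation. One candidate fits the standard examples. Bounded VČ subgraph, VČ major and VČ hull classes, and uniformly compact classes of smooth functions, can all be approximated uniformly by step functions built from a bounded number of sets in a VČ class. Is the same true of every bounded sparse class?

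It is not. The Main Theorem (Theorem 5) gives a counterexample with

$$D(\delta,\mathcal F)\le 2000\,w(\delta)\,\delta^{-2},$$

where $w\ge1$ may tend to infinity as slowly as desired. For comparison, the intervals in Donsker's original theorem have packing numbers of order $\delta^{-2}$. No counterexample has packing numbers $o(\delta^{-2})$ (Theorem 6). I leave open the case where they are exactly of order $\delta^{-2}$.

Larger classes can be just as rigid. There are $[0,1]$-valued classes for which no uniform perturbation of fixed size less than $1/2$ lowers the exponent of the packing numbers, or the exponent of the entropy (Theorem 7). For every rate of growth that violates (1) there is a class, with entropy at most that rate plus a logarithmic term, that no such perturbation turns into a Donsker class for all distributions (Theorem 8).

Two lines of earlier work come close. Talagrand (2003), Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006) related the entropy to a shattering dimension that depends on the scale. Their results compare numerical measures of size, and do not produce VČ classes of sets. In learning theory, a class of sets that separates given pairs of disjoint sets is called a disambiguation. Alon, Hanneke, Holzman and Moran (2021) found a family of such pairs, of dimension one, with no VČ disambiguation. Their functions are only partially defined, so that (1) does not apply to them. Bourneuf, Kiladjian and Thomassé (2026) proved that half-spaces with a margin have no disambiguation of bounded dimension. It follows that the unit ball of an infinite dimensional Hilbert space, acting on itself, has no approximation of the kind described above. That class is not sparse: its $\log D(\delta,\mathcal F)$ is of order $\delta^{-2}$. In the Main Theorem it is $D$ itself that is nearly of order $\delta^{-2}$.

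The construction starts from a matrix whose rows are complicated but uniformly close together. Many vertically shifted copies of it are glued along entries of equal value. An averaging argument shows that any class which distinguishes the value 0 from the value 1 must reproduce the original matrix on average. The gluing is locally like a tree, which keeps the entropy small. To make it finite I adapt a construction of Otto (2012, 2020).

## 2. Approximation by VČ classes

Throughout the paper, classes of functions are uniformly bounded and are defined on a countable set. As in Pollard's paper, sets are identified with their indicator functions and expectations are written as linear functionals.

**1 DEFINITION.** Call a family of functions a $\delta$-packing for $Q$ if its members are at pairwise distances greater than $\delta$ in the $L^2(Q)$ norm $\|\cdot\|_Q$. Let $D(\delta,\mathcal F)$ be the supremum of the sizes of $\delta$-packings contained in $\mathcal F$, over all finitely supported probability measures $Q$.

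Pollard's entropy for the envelope 1 lies between $\log D(2\delta,\mathcal F)$ and $\log D(\delta,\mathcal F)$, provided his finite sets of points are allowed repetitions, as samples are.

I need four standard facts about VČ classes.

(a) A finite union of VČ classes is a VČ class. So is the class of all Boolean combinations of $k$ members of a VČ class, for fixed $k$ (Dudley 1978, Section 7).

(b) The packing numbers of a VČ class are bounded by a polynomial in $1/\delta$ (Dudley 1978, Lemma 7.13).

(c) Empirical measures converge uniformly over a VČ class, at a rate free of the underlying distribution (Vapnik and Červonenkis 1971).

(d) If $\mathcal C$ is a VČ class, the sets $\{C\in\mathcal C:x\in C\}$ form a VČ class of subsets of $\mathcal C$ (Assouad 1983).

**2 DEFINITION.** Call $\mathcal G$ *approximable* if, for each $\varepsilon>0$, there are a VČ class $\mathcal C$ and an integer $k$ such that every member of $\mathcal G$ is within uniform distance $\varepsilon$ of a linear combination of $k$ members of $\mathcal C$.

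The next result is routine. I include it to show how much the definition covers.

**3 THEOREM.** (i) *The class $\mathcal G$ is approximable if, for each fixed $t$, the sets $\{g>t\}$ form a VČ class. It is also approximable if it is totally bounded in the uniform norm.*

(ii) *If $\mathcal G_1,\dots,\mathcal G_p$ are approximable and $\Phi$ is continuous on $\mathbf R^p$, then the functions $\Phi(g_1,\dots,g_p)$, with $g_i$ in $\mathcal G_i$, form an approximable class.*

(iii) *The class of pointwise limits and the convex hull of an approximable class are approximable.*

PROOF. For suitable fixed $c$ and $k$, each $g$ is within $\varepsilon$ of $c+\varepsilon\sum_{l\le k}\{g>c+l\varepsilon\}$. This proves the first assertion of (i). The second follows by applying the first to finite classes.

For (ii), replace each $g_i$ by its approximation and use the uniform continuity of $\Phi$ on bounded sets. The resulting function is constant on the atoms generated by a bounded number of sets, so (a) applies.

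For (iii), round the approximations as in (i) and apply (a). This puts each $g$ within $2\varepsilon$ of a function $c+\varepsilon(C_1+\dots+C_k)$, with $c$ and $k$ fixed and each $C_l$ in a VČ class $\mathcal C$. Pointwise limits of members of $\mathcal C$ have no new traces on finite sets, so a diagonal subsequence argument handles limits. A convex combination of members of $\mathcal G$ is within $2\varepsilon$ of $c+\varepsilon k\,\mu\{C:x\in C\}$, for some probability measure $\mu$ on $\mathcal C$. By (c) and (d), $\mu$ can be replaced by an empirical measure with a bounded number of atoms, at the cost of a further $\varepsilon$. ∎

In particular, everything produced by Pollard's Theorems 9 and 10 from bounded envelopes is approximable, even if products and convex hulls are allowed along the way. I shall rule out something much weaker than approximation.

**4 DEFINITION.** Let $\mathcal F$ consist of $[0,1]$-valued functions. Say that $\mathcal G$ *separates* $\mathcal F$ with margin $\gamma>0$ if there is a number $t$ such that, for each $f$ in $\mathcal F$, some $g$ in $\mathcal G$ satisfies

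$$g\le t\ \text{ on }\{f=0\},\qquad g\ge t+\gamma\ \text{ on }\{f=1\}.$$

If every member of $\mathcal F$ is within a uniform distance $\varepsilon<1/2$ of a member of $\mathcal G$, then $\mathcal G$ separates $\mathcal F$ with margin $1-2\varepsilon$. The distance $1/2$ is always achieved by a single constant function.

If an approximable class separates $\mathcal F$, then so does a VČ class of sets. Indeed, approximate each $g$ within $\gamma/3$ by a step function $\tilde g$, and apply (a) to the sets $\{\tilde g>t+\gamma/2\}$.

## 3. The critical rate of growth

**5 MAIN THEOREM.** *Let $w:(0,1]\to[1,\infty)$ tend to infinity at zero. There is a countable sparse class $\mathcal F$ of $[0,1]$-valued functions such that*

(i) *$D(\delta,\mathcal F)\le2000\,w(\delta)\,\delta^{-2}$ for $0<\delta\le1$;*

(ii) *no VČ class of sets separates $\mathcal F$.*

*Consequently there is no approximable class that comes within a fixed uniform distance $\varepsilon<1/2$ of every member of $\mathcal F$.*

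The proof is in Section 6. The factor $w$ cannot be replaced by one that tends to zero.

**6 THEOREM.** *If $\liminf_{\delta\to0}\delta^2D(\delta,\mathcal F)=0$, then $\mathcal F$ is totally bounded in the uniform norm, and hence approximable.*

PROOF. Suppose $\mathcal F$ contains an infinite family with pairwise uniform distances greater than $\varepsilon$. Choose two of its members and a point $x_1$ where they differ by more than $\varepsilon$. Pass to an infinite subfamily whose values at $x_1$ lie in an interval of length $\varepsilon/3$. One of the two chosen functions, say $f_1$, has its value at $x_1$ more than $\varepsilon/3$ from that interval.

Repeat the argument inside the subfamily, and so on. This gives $|f_i(x_i)-f_j(x_i)|>\varepsilon/3$ whenever $i<j$. Under the empirical measure of $x_1,\dots,x_n$, the functions $f_1,\dots,f_n$ are more than $\varepsilon/(3n^{1/2})$ apart. Thus $D(\delta,\mathcal F)\ge\lfloor\varepsilon^2/(9\delta^2)\rfloor$. ∎

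One might hope to rescue the approximation by using classes of small entropy in place of VČ classes. That also fails.

**7 THEOREM.** (i) *For each $W>2$ there is a countable $[0,1]$-valued class $\mathcal F$ with $D(\delta,\mathcal F)=O(\delta^{-W})$, such that no uniformly bounded class $\mathcal G$ separating $\mathcal F$ has $D(\delta,\mathcal G)=O(\delta^{-W'})$ for any $W'<W$.*

(ii) *For each $\beta>0$ there is a countable $[0,1]$-valued class $\mathcal F$ with $\log D(\delta,\mathcal F)=O(\delta^{-\beta})$, such that every uniformly bounded class $\mathcal G$ separating $\mathcal F$ has $\liminf_{\delta\to0}\delta^\beta\log D(\delta,\mathcal G)>0$.*

The last result concerns the central limit theorem itself.

**8 THEOREM.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing, with $\sum_j2^{-j}H(2^{-j})^{1/2}=\infty$. There is a countable $[0,1]$-valued class $\mathcal F$ with*

$$\log D(\delta,\mathcal F)\le H(\delta)+3\log(10/\delta)\qquad\text{for }0<\delta\le1,$$

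*such that every uniformly bounded class $\mathcal G$ separating $\mathcal F$ fails to be a Donsker class for some $P$, which may depend on $\mathcal G$.*

If the series converged, the same entropy bound would make $\mathcal F$ itself a Donsker class for every $P$. For $\mathcal G=\mathcal F$ alone, a familiar product construction would prove Theorem 8. What is new is that the failure passes to every separating class.

## 4. Gluing

All three existence theorems come from one construction. Let $a$ be a finite matrix, indexed by $I\times J$, with rational entries in $[0,1]$. Regard its rows as a class $\mathcal A$ of functions on $J$. Put

$$\kappa(\delta)=\sup_{\delta\le t\le1}t^2D(t,\mathcal A),$$

and let $r(\delta)$ be the least number of closed intervals of length $\delta$ needed to cover the entries of $a$. Both functions are nonincreasing and at least one.

**9 THEOREM.** *Given $a$, and $w$ as in the Main Theorem, there is a finite class $\mathcal F$ of $[0,1]$-valued functions on a finite set with these properties.*

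(i) *For $0<\delta\le1$,*
$$\delta^2D(\delta,\mathcal F)\le\max\{w(\delta),\,192\,r(\delta/8)\,\kappa(\delta/8)\}.$$

(ii) *If $\mathcal G$ separates $\mathcal F$ with margin $\gamma$, then there are random members $g_i$ of $\mathcal G$ and random points $x_j$, defined on a finite probability space, and constants $c$ and $\theta\ge\gamma/3$, for which*
$$\mathbf P\,g_i(x_j)=c+\theta\,a(i,j)\qquad\text{for all }i\in I,\ j\in J. \tag{2}$$

In this section I build $\mathcal F$ and prove (ii). The construction involves two integers $n_2\ge n_1\ge3$, which will be chosen in Section 5 to secure (i).

*Copies.* Let $m$ be a common denominator for the entries of $a$, and put $\Lambda=\{0,1/m,\dots,1\}$. For $\tau=-m,\dots,m$ define the shifted and truncated matrix

$$a_\tau=\min\{1,\max\{0,a+\tau/m\}\}.$$

Let $V'$ be a set of $(m+1)(|I|+|J|)$ elements. Let $V''$ be the set of maps from $V'$ to $\Lambda$ that take every value equally often. Call the elements of $V'\cup V''$ *types*, and call $V'$ and $V''$ the two *sides*. Call each $e=(v',v'')$ in $E=V'\times V''$ a *cell*, and give it the level $\lambda(e)=v''(v')$. Write $v\in e$ when $v$ is one of the two types in $e$.

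A *copy* is a triple $z=(\tau,\rho,\chi)$, where $\rho:I\to V'$ and $\chi:J\to V''$ are injections satisfying

$$\lambda(\rho i,\chi j)=a_\tau(i,j)\qquad\text{for all }i,j.$$

It *uses* the types in $\rho I\cup\chi J$ and the cells in $\rho I\times\chi J$. Write $Z$ for the set of copies.

Copies exist for every $\tau$, because every assignment of levels on $\rho I$ has at least $|J|$ extensions in $V''$. The permutations of $V'$ act transitively on the cells of each level, and they permute the copies with a given $\tau$. Hence, for a uniformly chosen copy with a given $\tau$,

$$(\rho i,\chi j)\ \text{ is uniformly distributed on the cells of level }a_\tau(i,j). \tag{3}$$

In particular, every cell is used by some copy.

The copies overlap too much to give small entropy. I shall pull them apart so that they share at most one entry at a time, in the spirit of the partite construction of Nešetřil and Rödl (1987).

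*Groups.* Put $q=|Z|!$. Let $\Gamma$ be the group with a generator $s_e$ for each cell, subject only to the relations $s_e^q=1$. All actions will be on the right. Make $\Gamma$ act on $Z$ by letting $s_e$ permute the copies that use $e$ in a single cycle and fix all other copies.

For each type $v$, let $\Gamma_v$ be the subgroup generated by the $s_e$ with $v\in e$. Let $K_v$ consist of the elements of $\Gamma_v$ that act trivially in every action of $\Gamma_v$ on at most $n_1q$ points. Up to isomorphism there are only finitely many such actions, so $G_v=\Gamma_v/K_v$ is a finite group. *It does not depend on $n_2$.*

Call an action of $\Gamma$ *admissible* if every $K_v$ acts trivially. Let $K$ consist of the elements of $\Gamma$ that act trivially in every admissible action on at most $|Z|+n_2\max_v|G_v|$ points. Then $G=\Gamma/K$ is finite, and each of those actions is an action of $G$. The action on $Z$ is one of them, because $|Z|\le n_1q$.

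Since $K_v\subseteq K$, there is a natural map from $G_v$ to $G$. Let $\pi_v:\Gamma\to G_v$ be the homomorphism that keeps the generators of $\Gamma_v$ and sends the others to 1. It gives an action of $\Gamma$ on $G_v$ by right multiplication. This action is admissible, because for $u\ne v$ the orbits of $\Gamma_u$ have at most $q$ points. Thus $\pi_v$ factors through $G$, where it provides a left inverse to the natural map.

I may therefore regard $G_v$ as a subgroup of $G$. If $u$ and $v$ are distinct types on the same side, then $\pi_v$ is trivial on $G_u$, whence

$$G_u\cap G_v=\{1\}. \tag{4}$$

*Blocks.* Call each element $b=(z,h)$ of $Z\times G$ a *block*. The group $G$ acts freely on blocks by $(z,h)h'=(zh',hh')$. Each generator of $G_v$ preserves the set of copies that use $v$.

A *vertex* of type $v$ is a pair $(v,A)$, where $A$ is a $G_v$-orbit of blocks whose copies use $v$. Say that this vertex *lies in* each block of $A$. A block thus contains exactly one vertex of each type used by its copy, and no others. Two distinct vertices are *adjacent* if they lie in a common block. Adjacent vertices have different types.

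Vertices with types in $V'$ are *rows*, and those with types in $V''$ are *columns*. For each row $y$ define a function on the set of columns by

$$f_y(x)=\begin{cases}\lambda(\text{type of }y,\ \text{type of }x)&\text{if $x$ and $y$ are adjacent,}\\0&\text{otherwise.}\end{cases}$$

These functions make up $\mathcal F$. Restricted to the rows and columns of a single block, $f_y(x)$ is one of the matrices $a_\tau$.

PROOF OF THEOREM 9(ii). For each row $y$ choose a function $g_y$ in $\mathcal G$ corresponding to $f_y$ as in Definition 4. Suppose the copy $z$ uses the cell $e$. Let $\psi(z,e)$ be the average of $g_y(x)$ over all $h$ in $G$, where $y$ and $x$ are the vertices of the block $(z,h)$ having the two types in $e$.

The blocks $(z,h)$ and $(zs_e,hs_e)$ have the same vertices of these two types. Hence $\psi(zs_e,e)=\psi(z,e)$. Because $s_e$ is transitive on the copies that use $e$, the average depends only on $e$.

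Let $\phi(l)$ be the mean of $\psi$ over the cells of level $l$. Separation gives $\phi(1)-\phi(0)\ge\gamma$.

Now choose $\tau$ uniformly, then a copy $z=(\tau,\rho,\chi)$ uniformly, then $h$ uniformly. In the block $(z,h)$, let $g_i$ be the function chosen for the row of type $\rho i$, and let $x_j$ be the column of type $\chi j$. If $a(i,j)=u/m$, then (3) gives

$$(2m+1)\,\mathbf Pg_i(x_j)=\sum_{\tau=-m}^m\phi(a_\tau(i,j))=(m-u+1)\phi(0)+\sum_{l=1}^{m-1}\phi(l/m)+(u+1)\phi(1).$$

This is (2), with $\theta=m[\phi(1)-\phi(0)]/(2m+1)\ge\gamma/3$. ∎

It remains to understand how blocks meet.

**10 LEMMA.** *Two distinct vertices on the same side lie in at most one common block.*

PROOF. Suppose the vertices lie in both $b$ and $b'$. Their types $u$ and $v$ differ, and $b'=bh=bh'$ for some $h$ in $G_u$ and $h'$ in $G_v$. Freeness of the action gives $h=h'$, and (4) gives $h=1$. ∎

A *chain* is a sequence of $n\ge3$ vertices $(v_1,A_1),\dots,(v_n,A_n)$ in which consecutive terms are adjacent but no three consecutive terms lie in a common block. It is *closed* if $A_1$ meets $A_n$.

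Call a chain *loose* if, whenever $v_{i-1},v_i,v_{i+1}$ are all on one side, the unique blocks in $A_{i-1}\cap A_i$ and $A_i\cap A_{i+1}$ do not belong to the same orbit of any $s_e$. A chain that alternates between rows and columns is automatically loose.

**11 LEMMA.** *There is no closed chain of length at most $n_1$, and no closed loose chain of length at most $n_2$.*

The device of letting the group act on an opened-out chain is due to Otto (2012, 2020), who developed it from Biggs's construction of graphs of large girth. The entropy bound will need the second assertion, in which the length can be increased without changing the groups $G_v$.

PROOF. Take a chain of either kind. Form a set $T$ from the disjoint pieces $T_i=A_i\times\{i\}$ by identifying $(b,i)$ with $(b,i+1)$ whenever $b\in A_i\cap A_{i+1}$. Because no block belongs to three consecutive $A_i$, nonconsecutive pieces remain disjoint.

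Let $s_e$ send $(b,i)$ to $(bs_e,i)$ whenever $v_i\in e$, and let it fix the points that lie in no such piece. If both $v_i$ and $v_{i+1}$ belong to $e$, then $s_e$ preserves $A_i\cap A_{i+1}$, so the two prescriptions agree. This defines an action of $\Gamma$ on $T$.

I claim that the action is admissible. Fix a type $v$. On a piece with $v_i=v$, the group $\Gamma_v$ acts as it does on $A_i$, so $K_v$ acts trivially there.

Consider a $\Gamma_v$-orbit $O$ that has more than one point and is disjoint from those pieces. Divide each piece whose type $v_i$ is on the side opposite to $v$ into the orbits of $s_e$, where $e$ is the cell formed by $v$ and $v_i$. Call these orbits *rings*. Each ring has at most $q$ points, and $O$ is the union of a family of rings connected by intersections.

Two rings can meet only if they lie in consecutive pieces. Those pieces then have types on the same side, so by Lemma 10 they share just one point. Thus at most one pair of intersecting rings links $T_i$ to $T_{i+1}$. A path of distinct rings that leaves a piece can therefore never return to it. It follows that $O$ contains at most one ring from each piece, and $|O|\le nq$.

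If $O$ contains three rings from consecutive pieces, the middle ring contains both points of overlap. This cannot happen in a loose chain, for which therefore $|O|\le2q$. Under either hypothesis $|O|\le n_1q$, so $K_v$ acts trivially on $O$. The claim follows. Since $|T|\le n_2\max_v|G_v|$, the group $G$ acts on $T$.

Suppose the chain were closed. Choose $b_0=b_n$ in $A_1\cap A_n$, and $b_i$ in $A_i\cap A_{i+1}$ for $0<i<n$. Write $b_i=b_{i-1}h_i$ with $h_i$ in $G_{v_i}$. Freeness of the action on blocks gives $h_1\cdots h_n=1$. On $T$, however, this product carries $(b_0,1)$ to $(b_0,n)$. That is impossible, because $T_1$ and $T_n$ are disjoint. ∎

**12 COROLLARY.** *Every set of at most $n_1$ vertices can be ordered so that each of its members $u$ lies in a block $b(u)$ that contains all the earlier members adjacent to $u$.*

PROOF. Three pairwise adjacent vertices lie in a common block, for otherwise they would form a closed chain. A larger set of pairwise adjacent vertices contains two on the same side. The unique block containing those two must then contain each of the others.

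A chordless cycle of length between 4 and $n_1$ would also be a closed chain. By a theorem of Dirac (1961), a finite graph with no chordless cycle of length four or more has a vertex whose neighbours are pairwise adjacent. Put such a vertex last, and continue inductively. ∎

## 5. Entropy of the glued class

Three estimates are needed, for large, intermediate and small $\delta$. Throughout this section $0<\delta\le1$, and $Y$ is a set of rows whose functions form a $\delta$-packing for a probability measure $Q$ on the columns.

**13 LEMMA.** *If $|Y|^2+1\le n_1$, then $|Y|\le192\,r(\delta/8)\,\kappa(\delta/8)\,\delta^{-2}$.*

PROOF. By Carathéodory's theorem I may assume, without changing any of the pairwise distances, that $Q$ is supported by a set $S$ of at most $\binom{|Y|}2+1$ columns. Order $Y\cup S$ as in Corollary 12, and ignore all other vertices.

Call a column *private* to $y$ if it is adjacent to $y$ but does not lie in $b(y)$. No column $x$ is private to two rows. For suppose it were private to $y'$ and $y$, with $y'$ the earlier. Then $x$ comes after both, so both lie in $b(x)$. They are therefore adjacent, so both also lie in $b(y)$. Lemma 10 gives $b(y)=b(x)$, which contains $x$, a contradiction.

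Call the earliest column of a block $b$, if it has one, its *root*. Let $S_b$ be the set of its other columns. If $x\in S_b$, then both $x$ and the root lie in $b(x)$, so $b=b(x)$ by Lemma 10. The sets $S_b$ are thus disjoint, and their masses $p_b=Q(S_b)$ sum to at most one.

Put $\varepsilon=\delta/8$. Discard the rows whose private columns have total mass greater than $\varepsilon^2$. There are at most $\varepsilon^{-2}$ of them.

Consider next the remaining rows for which $p_{b(y)}\le\varepsilon^2$. Each $f_y$ is within $L^2(Q)$ distance $2\varepsilon$ of its restriction to the root of $b(y)$, or of zero if there is no root. These restrictions are nonnegative and more than $4\varepsilon$ apart. At most one has norm at most $2\varepsilon$. If $\nu_x$ of the others sit at the column $x$, then $2\varepsilon\nu_x\le(Q\{x\})^{1/2}$, so that

$$\nu_x\le\nu_x^2\le Q\{x\}/(4\varepsilon^2).$$

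This accounts for at most $1+\varepsilon^{-2}/4$ rows.

Finally, fix a block $b$ with $p_b>\varepsilon^2$, and consider the remaining rows with $b(y)=b$. They correspond to rows of $a$, and neither shifting nor truncation increases differences. Divide them into at most $r(\varepsilon)$ groups, within each of which the values at the root differ by at most $\varepsilon$.

For two rows in one group, the root and the private columns contribute at most $3\varepsilon^2$ to the squared distance. Hence $S_b$ contributes more than $\varepsilon^2$. The corresponding rows of $a$ form an $\varepsilon p_b^{-1/2}$-packing for $Q$ conditioned on $S_b$. The size of the group is therefore at most

$$D(\varepsilon p_b^{-1/2},\mathcal A)\le\kappa(\varepsilon)\,p_b\,\varepsilon^{-2}.$$

Sum over groups and blocks to get

$$|Y|\le\varepsilon^{-2}+1+\varepsilon^{-2}/4+r(\varepsilon)\kappa(\varepsilon)\varepsilon^{-2}\le3r(\varepsilon)\kappa(\varepsilon)\varepsilon^{-2}.\qquad∎$$

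**14 LEMMA.** *There is a constant $B$, depending on $a$ but not on $n_1$ or $n_2$, such that $|Y|\le B\delta^{-2}$ whenever $2|Y|\le n_2$.*

PROOF. At the cost of a factor $|V'|$, assume that all rows in $Y$ have the same type. No two of them then lie in a common block.

For each column type, the adjacency graph between $Y$ and the columns of that type is a forest, because a cycle would be a closed alternating chain of length at most $2|Y|$. Root each tree in each forest. A row then has at most one parent column of each type. Its other adjacent columns are its children, and no column is a child of two rows.

Call a column *heavy* if its mass exceeds $\delta^2/(8|V''|)$. The number $\nu$ of heavy columns is at most $8|V''|\delta^{-2}$. Discard the rows whose children have total mass greater than $\delta^2/8$; there are at most $8\delta^{-2}$ of them.

For each remaining row, the adjacent columns that are not heavy have total mass at most $\delta^2/4$. No two remaining functions can therefore agree at all the heavy columns. In particular, at most $1+m\nu$ remaining rows are adjacent to fewer than two heavy columns.

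For each of the other rows, choose two adjacent heavy columns and regard the row as an edge joining them. This gives a multigraph on $\nu$ vertices, with two kinds of edge.

An edge is of the first kind if no block contains the row together with both columns. A cycle of such edges, even one of length two, would give a closed alternating chain of length at most $2|Y|$. There are therefore at most $\nu$ of them.

Each edge of the second kind comes with a block containing all three vertices, and different edges have different blocks. A block shares an orbit of some $s_e$ with at most $|E|(q-1)$ other blocks. By greedy selection, retain at least a fraction $1/(|E|q)$ of these edges so that no two of their blocks share such an orbit. Among the retained edges, a cycle of length two would contradict Lemma 10. The columns of a longer cycle would form a closed loose chain of length at most $|Y|$. Thus there are at most $|E|q\nu$ edges of the second kind.

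Altogether $|Y|\le8\delta^{-2}+1+(m+1+|E|q)\nu$, which has the required form. ∎

PROOF OF THEOREM 9(i). The order of the choices matters. First choose $\delta_1$ so that $w\ge B$ on $(0,\delta_1]$. Take an integer $L$ greater than $192\,r(\delta_1/8)\kappa(\delta_1/8)\delta_1^{-2}$, and put $n_1=L^2+1$. If, for some $\delta\ge\delta_1$, a $\delta$-packing violated the bound in Lemma 13, so would a subset of at most $L$ of its members. That is impossible, so (i) holds for $\delta\ge\delta_1$.

The groups $G_v$ are now fixed. Whatever the value of $n_2$, each column is adjacent to at most $\Delta=|I|\max_v|G_v|$ rows. Hence $\sum_y\|f_y\|_Q^2\le\Delta$ for every $Q$. At most one member of a $\delta$-packing has norm at most $\delta/2$, so

$$D(\delta,\mathcal F)\le1+4\Delta\delta^{-2}\le5\Delta\delta^{-2}.$$

Choose $\delta_2\le\delta_1$ so that $w\ge5\Delta$ on $(0,\delta_2]$. Then (i) holds for $\delta\le\delta_2$.

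Finally choose $n_2\ge\max\{n_1,\,2(B\delta_2^{-2}+1)\}$. For $\delta_2\le\delta\le\delta_1$, Lemma 14 excludes packings of size $\lfloor B\delta^{-2}\rfloor+1$. In this range $\delta^2D(\delta,\mathcal F)\le B\le w(\delta)$. ∎

## 6. Proof of the main theorem

Each example will be a union of classes $\mathcal F_n$ from Theorem 9, placed on disjoint finite sets $\mathcal X_n$ and extended by zero. A class that separates the union separates every $\mathcal F_n$ with the same margin.

Suppose $\delta^2D(\delta,\mathcal F_n)\le M(\delta)$ for all $n$ and all $\delta$ in $(0,1]$, where $M\ge1$ is nonincreasing. Then

$$D\Bigl(\delta,\bigcup_n\mathcal F_n\Bigr)\le5M(\delta)\delta^{-2}. \tag{5}$$

To see this, take a $\delta$-packing for $Q$ and put $p_n=Q(\mathcal X_n)$. The classes with $p_n\le\delta^2/4$ together contribute at most one member. A class with $\delta^2/4<p_n\le\delta^2$ contributes at most one, which is less than $4p_n\delta^{-2}$. A class with $p_n>\delta^2$ contributes at most $D(\delta p_n^{-1/2},\mathcal F_n)\le M(\delta)p_n\delta^{-2}$. Summation gives (5).

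The Main Theorem and Theorem 7 use the same matrices. For an integer $k$ and a rational $\eta$ in $(0,1]$, take $I=\{1,\dots,k\}$ and $J=\{-1,1\}^k$, and put

$$a(i,\sigma)=\eta\,\{\sigma_i=1\}.$$

Here $r\le2$, and

$$\kappa(\delta)=1\ \text{ for }\delta\ge\eta,\qquad\kappa(\delta)\le\max\{1,k\eta^2\}\ \text{ for }\delta<\eta. \tag{6}$$

Suppose $\mathcal G$ separates the corresponding class with margin $\gamma$. Multiply (2) by $\sigma_i$, then average over $i$ and over uniformly distributed $\sigma$. The constant $c$ disappears, leaving $\theta\eta/2$. Some realization of the functions and points must therefore satisfy

$$\mathbf P_\sigma\,k^{-1}\sum_{i=1}^k\sigma_i\,g_i(x_\sigma)\ge\gamma\eta/6. \tag{7}$$

To bound the left side from above, rescale so that $|g|\le1$ for all $g$ in $\mathcal G$, adjusting $\gamma$ accordingly. Let $N(t)$ be the $t$-covering number of the set

$$\mathcal T=\{(g_1(x_\sigma),\dots,g_k(x_\sigma)):\sigma\in J\},$$

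for the $L^2$ norm of the uniform distribution on $I$. The usual chaining bound for random signs (van der Vaart and Wellner 1996, Section 2.2), stopped at scale $s$, turns (7) into

$$\gamma\eta\le C\Bigl(s+k^{-1/2}\int_s^1[\log N(t)]^{1/2}\,dt\Bigr)\qquad\text{for }0\le s\le1, \tag{8}$$

with $C$ an absolute constant.

PROOF OF THE MAIN THEOREM. By decreasing $w$, I may assume that it is nonincreasing and at most $1/\delta$. For each $n$ choose $\eta_n\le1/8$, the reciprocal of an integer, so small that $w(8\eta_n)\ge n$. Put $k_n=n\eta_n^{-2}$.

By (6), the matrix with these parameters has $\kappa(\delta/8)\le w(\delta)$ for all $\delta$. Theorem 9 gives a class $\mathcal F_n$ with $\delta^2D(\delta,\mathcal F_n)\le384\,w(\delta)$. By (5), the union $\mathcal F$ satisfies (i) and is sparse.

Suppose a VČ class of sets separated $\mathcal F$. By (d), the sets $\mathcal T$ would be VČ classes of subsets of $I$, with dimension bounded independently of $n$. By (b), the integral in (8) with $s=0$ would then be bounded. Thus $\eta_nk_n^{1/2}$ would be bounded. But it equals $n^{1/2}$. This proves (ii), and the last assertion follows from the remarks after Definition 4. ∎

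PROOF OF THEOREM 7. For (i), take $\eta_n=2^{-n}$, $k_n=\lceil\eta_n^{-W}\rceil$ and $w(\delta)=\delta^{2-W}$. By (6), $\kappa(\delta)\le2\delta^{2-W}$. Theorem 9 and (5) give $D(\delta,\mathcal F)=O(\delta^{-W})$.

Suppose a separating class had $D(t,\mathcal G)=O(t^{-W'})$. I may assume $2<W'<W$.

A set of coordinates is *$t$-shattered* by $\mathcal T$ if there are numbers $c_i$ such that every pattern of requirements "at most $c_i$" or "at least $c_i+t$" on those coordinates is met by some member of $\mathcal T$. Let $d(t)$ be the largest size of such a set. Theorem 1 of Mendelson and Vershynin (2003) states that

$$\log N(t)\le C_1\,d(c_1t)\log(2/t)\qquad\text{for }0<t<1,$$

with absolute positive constants $C_1$ and $c_1$.

Given a $t$-shattered set, choose a point $x_\sigma$ for each pattern and put the uniform distribution on these points. For shattered coordinates $i\ne j$ with $c_i\ge c_j$, the inequality $g_i\ge g_j+t$ holds with probability at least $1/4$. Hence $d(t)\le D(t/3,\mathcal G)$.

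It follows that $\log N(t)=O(t^{-U})$, uniformly in $n$, for any fixed $U$ strictly between $W'$ and $W$. With $s=k_n^{-1/U}$, inequality (8) gives $\eta_n=O(k_n^{-1/U})=O(\eta_n^{W/U})$. This is false for large $n$.

For (ii), take $\eta_n=2^{-n}$, $k_n=\lceil\exp(\eta_n^{-\beta})\rceil$ and $w(\delta)=1/\delta$. Then $\kappa(\delta)\le2\exp(\delta^{-\beta})$, which gives the upper bound as before.

For the lower bound, put $s=\gamma\eta/12$ and let $Q$ be the distribution of $x_\sigma$ in (7). A maximal $s$-packing divides the $g_i$ into at most $D(s,\mathcal G)$ clusters, each within $L^2(Q)$ distance $s$ of its centre. Replacing each $g_i$ by its centre changes the left side of (7) by at most $s$. After that replacement, a cluster of size $\nu$ contributes at most $\nu^{1/2}/k$. By the Cauchy-Schwarz inequality,

$$2s\le s+[D(s,\mathcal G)/k]^{1/2}.$$

Thus $\log D(\gamma2^{-n}/12,\mathcal G)\ge2^{n\beta}-O(n)$. Monotonicity of $D$ completes the proof. ∎

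PROOF OF THEOREM 8. Put $H_l=\lfloor H(2^{-l})\rfloor$ and $d_l=H_l-H_{l-1}$. Because $H_l^{1/2}\le H_0^{1/2}+\sum_{u=1}^ld_u^{1/2}$, the hypothesis implies

$$\sum_{l=1}^\infty2^{-l}d_l^{1/2}=\infty. \tag{9}$$

For each large $n$, let $l$ run over the indices in $\{1,\dots,n\}$ with $d_l\ge1$. Index the rows of a matrix by sequences $i=(i_l)$ of subsets $i_l\subseteq\{1,\dots,d_l\}$, and its columns by sequences $j=(j_l)$ of points $j_l\in\{1,\dots,d_l\}$. Define

$$a(i,j)=\sum_l2^{-l-4}\{j_l\in i_l\}.$$

Rows whose indices agree for $l\le u$ differ everywhere by at most $2^{-u-4}$. Hence, if $2^{-u-1}<\delta\le2^{-u}$,

$$\kappa(\delta/8)\le D(2^{-u-4},\mathcal A)\le2^{d_1+\dots+d_u}\le e^{H(\delta)}.$$

All entries lie in $[0,1/16]$, so $r(\delta/8)\le1/\delta$. Apply Theorem 9 with $w(\delta)=1/\delta$, and take the union over $n$. By (5), $D(\delta,\mathcal F)\le960\,\delta^{-3}e^{H(\delta)}$, as required.

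Suppose $\mathcal G$ separates $\mathcal F$ with margin $\gamma$. For a probability measure $Q$, let $\xi_Q$ be the centred gaussian process on $\mathcal G$ with covariance $Q(gg')$. Let $\ell(Q)$ be the supremum, over finite subclasses of $\mathcal G$, of the expected maximum of $\xi_Q$.

Take independent standard normal variables $\zeta_j$, independent also of the functions and points in (2). Given those points, the process $|J|^{-1/2}\sum_j\zeta_jg(x_j)$ is a version of $\xi_Q$ for their empirical measure $Q$. Jensen's inequality and (2) therefore give

$$\sup_Q\ell(Q)\ge\mathbf P\max_i|J|^{-1/2}\sum_j\zeta_jg_i(x_j)\ge\theta\,\mathbf P\max_i|J|^{-1/2}\sum_j\zeta_ja(i,j).$$

The last maximum equals $\sum_l2^{-l-4}\sum_{u=1}^{d_l}\zeta_{l,u}^+$, where $\zeta_{l,u}=|J|^{-1/2}\sum_j\zeta_j\{j_l=u\}$ is centred normal with variance $1/d_l$. Its expectation is $(2\pi)^{-1/2}\sum_{l\le n}2^{-l-4}d_l^{1/2}$. By (9), $\sup_Q\ell(Q)=\infty$.

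Choose $Q_n$ with $\ell(Q_n)\ge2^n$, and put $P=\sum_{n\ge1}2^{-n}Q_n$. The process $\xi_P$ is distributed as $2^{-n/2}\xi_{Q_n}$ plus an independent centred gaussian process. Hence $\ell(P)\ge2^{n/2}$ for every $n$, and $\ell(P)=\infty$.

Finally, $\xi_P(g)$ is distributed as $X(g)+\zeta P(g)$, where $X$ is the gaussian process with the covariance of the empirical process and $\zeta$ is an independent standard normal variable. The means $P(g)$ are bounded, and a gaussian process with bounded sample paths has an integrable supremum. Thus no version of $X$ has bounded sample paths, and $\mathcal G$ is not a Donsker class for $P$. ∎
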